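# Counting Vertices: A Short Proof of the Choromanski–Malkin Reconstruction Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choromanski and Malkin (PODS, 2012) showed that the Dinur–Nissim attack succeeds with random queries $\sum_k\phi_kd_k$ for a broad class of i.i.d. weights. If the answers have error $o(h(n))$, a linear program recovers all but $h^2(n)$ of the $n$ entries. Their analysis splits into cases, uses the Azuma and non-uniform Berry–Esseen inequalities, and leaves a discretization step to earlier work.

We give a complete proof in about a page. It has two steps:

- One query detects a fixed long error vector with constant probability. This is Markov's inequality applied to a cosine.
- Only the vertices of one polytope need to be detected. A vertex is determined by at most $n$ queries, so the others test it independently.

The proof covers every non-constant weight distribution and every domain size at once, with $O(n)$ queries and failure probability at most $2^{-n}$.

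**Keywords:** Reconstruction Attacks, Statistical Databases, Linear Programming, Random Polytopes

## 1. INTRODUCTION

A curator who publishes noisy statistics of a database hopes that the noise hides the individual records. A reconstruction attack shows that when the noise is too small, nearly all of the records can be computed from the published answers.

**The Attack and Its Extension.** Dinur and Nissim [DN03] gave such an attack on databases of $n$ bits with noise $o(\sqrt n)$. The adversary asks for random subset sums, finds a real vector consistent with the answers, and rounds it. Choromanski and Malkin [CM12] extended the analysis to smaller noise, larger domains and general random weights. Their main theorem [CM12, Theorem 1] is our subject. We do not treat their separate results on tightness and on graphs.

### 1.1 Motivation and Goals

The algorithm is much simpler than its analysis. We aim to remove two sources of complication.

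**Weights:** The "disqualifying lemma" of [CM12] says that one query rejects a fixed bad candidate with constant probability. Its proof separates small means from large ones, and within each case treats Gaussian, Poisson, bounded and general weights. Most of the effort goes into upper bounds on tails.

**Candidates:** The linear program ranges over infinitely many candidates. To handle all of them, [CM12] refers to the union bound over a grid in [DN03]. On the domain $\{0,\dots,g\}$ such a grid has at least $(g+1)^n$ points, so the bound, used as it stands, depends on $g$. Moving a candidate to the grid also requires control of the size of the weights.

### 1.2 Our Results

We prove the theorem of [CM12] in full, for the same algorithm. We test each query with a bounded function, so the tails and the mean of the weights play no role. We take the union bound over vertices, so nothing is approximated and the domain size never appears. As a by-product, the moment assumption, the restriction on the domain, and a factor $\log^2 n$ in the number of queries all disappear.

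The only probabilistic inequalities needed are Markov's inequality and the union bound. From linear programming we use three textbook facts [Sch86]:

- A bounded polyhedron in $\mathbb R^n$ is the convex hull of its vertices.
- Each vertex is the unique solution of some $n$ of the defining inequalities, taken as equations.
- Linear programs can be solved in polynomial time.

### 1.3 Related Work

Attacks with $O(n)$ queries of particular types were given by Dwork, McSherry and Talwar [DMT07] and by Dwork and Yekhanin [DY08]. It is well known that reconstruction follows from a lower bound on the least singular value of the query matrix; see [KRS13, Theorem 2.1]. Our rounding step is the standard one used there.

The shortest other route we know to the theorem combines that reduction with later work on random matrices or random polytopes. Koltchinskii and Mendelson [KM15] handle a fixed vector by Paley–Zygmund and a moment comparison. They then pass to all vectors by the bounded differences, symmetrization and contraction inequalities. For random polytopes, [GKK+19] uses a net and Talagrand's inequality for VC classes, and [PT25] uses the $\varepsilon$-net theorem. In our proof a single binomial coefficient takes the place of these tools.

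Tikhomirov [Tik16] bounds the least singular value with no moment assumptions, by a considerably longer argument. His theorem implies our Lemma 2, with other constants. Thus the extra generality of our statement can already be deduced from the literature, and our contribution is the proof. The works just cited establish more than the attack needs. Since every answer is accurate, one rejecting query per bad candidate is enough.

Both of our steps adapt classical ideas. Bounding concentration through the characteristic function is the method of Esseen [Ess66], of which we need only a crude form. The vertex count is a dual form of the facet count that Dyer, Füredi and McDiarmid [DFM92] used for random convex hulls, and theirs is the closest earlier argument we know. The same principle underlies sample compression [LW86] and Clarkson's random sampling [Cla87]. Powell and Whitehouse [PW14] study the polytope of possible reconstruction errors under independent uniform noise, using coverage processes. We are not aware of an earlier analysis of the Dinur–Nissim attack by counting vertices.

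## 2. RESULTS FOR RANDOMLY WEIGHTED QUERIES

### 2.1 A Negative Result for All Domains and All Non-Constant Weights

Fix a real random variable $\phi$ that is not almost surely constant. The database is a vector $d\in\{0,1,\dots,g(n)\}^n$. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** A *$\phi$-weighted sum query* is a vector $q=(\phi_1,\dots,\phi_n)$ of independent copies of $\phi$. A mechanism has *perturbation error* $\epsilon$ if its answer to each query $q$ is within $\epsilon$ of $\langle q,d\rangle$.

Nothing else is assumed about the errors. They may depend on $d$ and on all of the queries.

**Theorem 1.** *There are constants $C$ and $R$, depending only on $\phi$, such that the following holds for all $n$, $g(n)$ and $\epsilon\ge 0$. Given answers with perturbation error $\epsilon$ to $t\ge Cn$ independent $\phi$-weighted sum queries, an efficient algorithm recovers all but at most $16R^2\epsilon^2$ entries of $d$, with probability at least $1-2^{-n}$.*

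The theorem of Choromanski and Malkin is a special case.

**Corollary 1** ([CM12, Theorem 1]). *Suppose that $\phi$ has positive variance and finite third moment, and that $\epsilon=o(h(n))$ with $h(n)=O(\sqrt n)$. Suppose also that either $g(n)=o(n^{-1/3}h(n))$, or $\phi$ is Gaussian, Poisson or bounded. Then $O(n\log^2n)$ $\phi$-weighted sum queries suffice to recover all but $h^2(n)$ entries efficiently, except with negligible probability.*

Indeed, a variable of positive variance is not constant, and $16R^2\epsilon^2\le h^2(n)$ for large $n$. The remaining hypotheses are not needed.

### 2.2 From One Error Vector to All of Them

Theorem 1 comes from two lemmas. In both, $z$ should be thought of as a rescaled difference between a candidate and the database.

**Lemma 1** (Disqualifying one vector). *There are $R>0$ and $0<\rho<1$, depending only on $\phi$, such that for every $n$ and every $z\in\mathbb R^n$ with $\|z\|\ge R$,*

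$$\Pr_q\big[\,|\langle q,z\rangle|\le 1\,\big]\le\rho .$$

**Lemma 2** (Disqualifying all vectors). *Let $R$ be as in Lemma 1. There is $C$, depending only on $\phi$, such that $t\ge Cn$ independent queries $q_1,\dots,q_t$ satisfy*

$$\|z\|\le R\max_{j\le t}|\langle q_j,z\rangle|\qquad\text{for all } z\in\mathbb R^n \tag{1}$$

*with probability at least $1-2^{-n}$.*

The proofs are in Appendix A. For Lemma 1, a variable concentrated near zero has expected cosine close to 1, and independence of the weights rules this out. For Lemma 2, the vectors in a cube that survive every query form a polytope. If that polytope contains a long vector, then it has a long vertex.

## APPENDIX

## A. RESULTS FOR RANDOMLY WEIGHTED QUERIES: COMPLETE PROOFS

### A.1 The algorithm and its correctness

We use the extended Dinur–Nissim algorithm of [CM12]:

- Draw independent queries $q_1,\dots,q_t$ and receive answers $a_1,\dots,a_t$.
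- By linear programming, find $c\in[0,g(n)]^n$ with $|\langle q_j,c\rangle-a_j|\le\epsilon$ for all $j$.
- Round each coordinate of $c$ to a nearest integer and output the result $x$.

**Proof of Theorem 1 from Lemma 2.** The program has $n$ variables and $2t+2n$ inequalities, and it is feasible because $d$ is a solution. Any solution $c$ satisfies $|\langle q_j,c-d\rangle|\le2\epsilon$ for all $j$. When (1) holds, this gives $\|c-d\|\le 2R\epsilon$. If $x_k\ne d_k$ then $|c_k-d_k|\ge 1/2$, so

$$|\{k:x_k\ne d_k\}|\le4\|c-d\|^2\le16R^2\epsilon^2 .\qquad\square$$

### A.2 Disqualifying one vector

**Proof of Lemma 1.** Let $\psi$ be the difference of two independent copies of $\phi$. Since $\Pr[\psi\neq0]>0$, we can fix $r>0$ with

$$b:=E\big[(r\psi)^2\,\mathbf 1\{|r\psi|\le1\}\big]>0 .$$

We have $\cos y\le1-y^2/4$ for $|y|\le1$, and $\cos y\le 1$ for all $y$. Hence, for $|s|\le1$,

$$\big|Ee^{irs\phi}\big|^2=E\cos(rs\psi)\le1-bs^2/4\le e^{-bs^2/4}.$$

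Fix $R>r$ so large that $\cos(r/R)>e^{-b/8}$. Given $z$ with $\|z\|\ge R$, put $u=z/\|z\|$ and $X=r\langle q,u\rangle$. The weights are independent and $\sum_k u_k^2=1$, so

$$E\cos X\le\big|Ee^{iX}\big|=\prod_{k=1}^n\big|Ee^{iru_k\phi}\big|\le e^{-b/8}.$$

If $|\langle q,z\rangle|\le1$, then $|X|\le r/R<1$, and therefore $\cos X\ge\cos(r/R)$. Markov's inequality for the nonnegative variable $1+\cos X$ now gives

$$\Pr\big[\,|\langle q,z\rangle|\le1\,\big]\le\frac{1+e^{-b/8}}{1+\cos(r/R)}=:\rho<1.\qquad\square$$

### A.3 Disqualifying all vectors

**Proof of Lemma 2.** Choose an integer $C\ge2$ with $2e(C+1)\rho^{C-1}\le1/2$. Extra queries cannot decrease the right side of (1), so we may take $t=Cn$. Consider the polytope

$$P=\big\{z\in[-R,R]^n:\ -1\le\langle q_j,z\rangle\le1\ \text{ for } j=1,\dots,t\big\},$$

which is defined by a list of $2t+2n$ inequalities. If some $z$ violates (1), then $z\ne0$ and $Rz/\|z\|$ is a point of $P$ of norm $R$. Since the norm is convex, $P$ then has a vertex of norm at least $R$.

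For each fixed set $S$ of $n$ positions in the list, let $B_S$ be the following event: the inequalities in $S$, taken as equations, have a unique solution $v_S$, and this solution satisfies $\|v_S\|\ge R$ and $v_S\in P$. Every vertex is of the form $v_S$, so if (1) fails then some $B_S$ occurs.

Fix $S$ and condition on the queries that appear in it, of which there are at most $n$. They determine whether $v_S$ exists and, if so, its value. The other queries, at least $t-n$ of them, are still independent with their original distribution. If $\|v_S\|\ge R$, then by Lemma 1 each of them satisfies $|\langle q_j,v_S\rangle|\le1$ with probability at most $\rho$. Thus $\Pr[B_S]\le\rho^{t-n}$.

By the union bound and $\binom Nn\le(eN/n)^n$, the probability that (1) fails is at most

$$\binom{2t+2n}{n}\rho^{t-n}\le\big(2e(C+1)\rho^{C-1}\big)^n\le2^{-n}.\qquad\square$$

This completes the proof of Theorem 1.

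**Remark 1** (Finite precision). Like [CM12], we have written the linear program with real coefficients. Rational approximations change only the constant. Let $\epsilon>0$ be a rational bound on the error, and let $g=g(n)\ge1$. Round the weights to within $\epsilon/(ng)$ and the answers to within $\epsilon$, and solve the program with tolerance $3\epsilon$.

Then $d$ remains feasible, and every solution has $|\langle q_j,c-d\rangle|\le7\epsilon$ for the original queries. By (1), at most $196R^2\epsilon^2$ entries are wrong. Recovery is exact once $\epsilon<1/(14R)$, so $\epsilon$ never needs to be taken below a fixed positive constant. Hence $O(\log(2ng))$ bits after the binary point suffice.
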